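# Multicriteria approximation through Newton steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Burch, Krumke, Marathe, Phillips, and Sundberg proved a tradeoff between budget violation and objective value for problems whose fractional solutions can be decomposed. Its principal instance is their pseudoapproximation for **Network Inhibition**. We derive the tradeoff from a short loop that minimizes weighted sums exactly. One quantity bounds the error, serves as the stopping test, and shrinks by a factor of at least four in each round. We obtain the following.

1. A proof of the **Network Inhibition** bound, with no loss and against optimal fractional attacks. It uses minimum cuts and needs no linear program, no decomposition, and no guess of the optimal value.

2. The general tradeoff for deterministic decomposition algorithms, with any number of criteria and any approximation factors. When weighted sums can be minimized exactly, no decomposition has to be computed.

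## 1 Introduction

Let $f_1,\dots,f_k$ be nonnegative criteria on a set $\mathcal S$ of solutions, and let $B_1,\dots,B_{k-1}$ be positive budgets. We assume that the problem

$$\text{(GP)}\qquad \text{minimize } f_k(S)\quad\text{where}\quad S\in\mathcal S,\quad f_i(S)\le B_i\ \ (i<k)$$

has an optimal solution $S^*$. All input numbers are rational.

Burch et al. [BKM+97] study (GP) when it is an integer linear program with an efficiently solvable relaxation. Their tool is a *deterministic decomposition algorithm* (DDA) with factors $\rho_1,\dots,\rho_k>0$. Given a fractional solution $\tilde S$, it computes in polynomial time a list of members of $\mathcal S$, with a probability distribution on the list such that $\mathrm E[f_i]\le\rho_if_i(\tilde S)$ for every $i$. For two criteria, a budget $B$, and any $\gamma>0$, their Theorem 3 turns a DDA into a polynomial-time algorithm that finds a solution $S$ with

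$$\frac{f_1(S)}{\rho_1B}+\gamma\,\frac{f_2(S)}{\rho_2f_2(S^*)}\le1+\gamma. \tag{1}$$

When the optimal value is zero, we read such inequalities with that denominator cleared.

### 1.1 Method overview

Take $\rho_1=\rho_2=1$. A minimizer of the left side of (1) satisfies (1), because $S^*$ does. The difficulty is that one coefficient involves the unknown value $f_2(S^*)$.

Whatever that value is, the boundary line of (1) passes through the known point $((1+\gamma)B,0)$. We rotate a line about this point by Newton steps. The standard measure of progress for Newton's method then also bounds the violation of (1), so the same quantity gives both correctness and running time.

### 1.2 Applications

An instance of **Network Inhibition** is a graph, directed or undirected, with terminals $s$ and $t$, capacities $c_e\ge0$, removal costs $r_e\ge0$, and a budget $B>0$. An *attack* $z\in[0,1]^E$ costs $\sum_e r_ez_e$ and leaves edge $e$ with capacity $(1-z_e)c_e$. Let $C^*$ be the smallest maximum $s$-$t$ flow that an attack of cost at most $B$ can leave. Theorems 3 and 8 of [BKM+97] together give a polynomial-time algorithm for finding an attack with

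$$\frac{\text{cost}}{B}+\gamma\,\frac{\text{remaining flow}}{C^*}\le1+\gamma. \tag{2}$$

This is the title result of the later published chapter [BCK+03], and it is the theorem whose proof we simplify. Our complete proof consists of Theorems 1 and 4 below.

We also recover the conditional statement (1) and its multicriteria form for every DDA (Corollary 3). Once a DDA is granted, the original proof of that statement is a single averaging step, and we do not claim to shorten it. The saving is that the applications no longer need a DDA. We do not treat the theorems of [BKM+97] on randomized decompositions or unions of solutions.

### 1.3 Comparison to related work

The original proof of (2) solves a linear program, describes its optimum through greedy attacks, splits that optimum into attacked threshold cuts, and averages. Chestnut and Zenklusen [CZ17] generalize the result using Lagrangian duality and two integral solutions at an optimal multiplier.

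The simplest earlier proof we know is that of Chuzhoy, Makarychev, Vijayaraghavan, and Zhou [CMVZ16], as presented by Aissi, Chen, and Ravi [ACR19, Appendix E.1]. It treats $C^*=0$ separately, guesses $C^*$, and shows that one weighted minimum cut succeeds for the correct guess. The parametric search of Marathe et al. [MRS+98] can supply such a guess by binary search. That step is short when $C^*$ is an integer. With fractional attacks it need not be, and obtaining (2) without loss takes a further argument about precision. (An unpublished parametric search by Rao, Shmoys, and Tardos is also reported in [BKM+97].)

We keep the comparison with a weighted minimum cut. The zero test, the guess, and the question of how precisely to locate $C^*$ all disappear: in our proof $C^*$ may be any nonnegative real number.

The ingredients are known. The loop is the Newton–Dinkelbach method for ratio optimization [Din67], and the factor-four estimate, which we reprove, is from Radzik [Rad92]. The underlying ratio is remaining capacity divided by the unspent part of an enlarged budget. With enlarged budget $B+1$, it is the *normalized min-cut* objective that Huang, Obscura Acosta, and Yingchareonthawornchai [HOY24] use for global connectivity interdiction. Truncated edge weights appear there and in Cong and Tian [CT26]. Our contribution is inequality (5), which shows that Radzik's potential bounds the error in the tradeoff.

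Section 2 analyzes the loop, first for two criteria and then for many. Section 3 applies it.

## 2 Multicriteria approximations via Newton steps

### 2.1 Two criteria

Let $\mathcal F$ be a finite nonempty set with nonnegative integer-valued criteria $r$ and $c$. Let $A$ and $U$ be positive integers, with $c\le U$ on $\mathcal F$. The number $A$ plays the role of the enlarged budget $(1+\gamma)B$. Consider the following procedure, in which ties are broken arbitrarily.

```
μ ← 0
loop
    T ← a member of F minimizing r(T) + μ·c(T)
    h ← A − r(T) − μ·c(T)
    if h·c(T) = 0 then return T
    μ ← μ + h/c(T)
```

**Theorem 1** *Suppose that real numbers $B<A$ and $C\ge0$, which the procedure need not know, satisfy*

$$\min_{S\in\mathcal F}\bigl(r(S)+\mu c(S)\bigr)\le B+\mu C\qquad\text{for all }\mu\ge0. \tag{3}$$

*Then within $2+\log_4(AU^2)$ rounds the procedure returns a solution $T$ with*

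$$C\,r(T)+(A-B)\,c(T)\le AC. \tag{4}$$

**Proof.** Write $r,c$ for $r(T),c(T)$ in the current round. We always have $h\ge0$, and hence $\mu\ge0$. In the first round this follows from (3). In later rounds it holds because the update gives the previous solution weight exactly $A$.

By (3), $A-h\le B+\mu C$. Therefore

$$Cr+(A-B)c\;\le\;C(r+\mu c)+hc\;\le\;AC+hc. \tag{5}$$

So (4) holds when the procedure stops.

If it does not stop, mark the values of the next round with primes. Since $T$ is a minimizer at $\mu$,

$$h\;\ge\;A-r'-\mu c'\;=\;h'+\frac hc\,c'.$$

The nonnegative numbers $h'/h$ and $c'/c$ thus have sum at most $1$, which gives $h'c'\le hc/4$. Initially $hc\le AU$. Each update sets $\mu$ to $(A-r)/c$, a fraction with denominator at most $U$, so a nonzero $hc$ is at least $1/U$. The bound on the number of rounds follows. ■

Every multiplier has numerator at most $A$ and denominator at most $U$, so the numbers stay short. If $C=0$, then (4) gives $c(T)=0$, and (3) then gives $r(T)\le B$.

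**A geometric view.** Plot each solution at $(r(S),c(S))$. For $C>0$, inequality (4) asks for a point on or below the line through $(A,0)$ and the unknown point $(B,C)$. The procedure starts with the vertical line through $(A,0)$ and repeatedly swings it down onto the solution just found. It stops when it finds a solution on the horizontal axis, or when no solution lies strictly below the line. In the second case, (3) says that the line has reached or passed $(B,C)$.

### 2.2 Many criteria

Several budgets can be merged into one. The next theorem requires a suitable distribution to exist, but the algorithm never sees it.

**Theorem 2** *Let $\mathcal F\subseteq\mathcal S$ be a finite set on which the $f_i$ take integer values of polynomial length. Suppose that every nonnegative rational combination of the $f_i$ can be minimized exactly over $\mathcal F$ in polynomial time. Suppose also that, for given $\rho_i>0$, some distribution on $\mathcal F$ satisfies*

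$$\mathrm E[f_i]\le\rho_iB_i\quad(i<k),\qquad \mathrm E[f_k]\le\rho_kf_k(S^*).$$

*Then, given positive weights with $\sum_{i=1}^k1/\gamma_i=1$, we can find in polynomial time a solution $S\in\mathcal F$ with*

$$\sum_{i<k}\frac{f_i(S)}{\gamma_i\rho_iB_i}+\frac{f_k(S)}{\gamma_k\rho_kf_k(S^*)}\le1. \tag{6}$$

**Proof.** Put

$$r=\sum_{i<k}\frac{f_i}{\gamma_i\rho_iB_i},\qquad c=f_k,\qquad A=1,\qquad B=1-\frac1{\gamma_k},\qquad C=\rho_kf_k(S^*).$$

Then $\mathrm E[r+\mu c]\le B+\mu C$, which implies (3). Multiply $r$, $A$, and $B$ by a common denominator of the coefficients of $r$, and apply Theorem 1. Its conclusion (4) is (6). ■

**Corollary 3** ([BKM+97], Theorem 3 and the DDA case of Theorem 5) *If (GP) has a polynomial-time solvable relaxation and a DDA with factors $\rho_i$, then (6) can be achieved in polynomial time. For two criteria, so can (1).*

**Proof.** Run the DDA on an optimal solution $\tilde S$ of the relaxation, and let $\mathcal F$ be the resulting list. Scale each criterion, together with its budget, to be integral on $\mathcal F$. We minimize over $\mathcal F$ by inspection. Since $f_i(\tilde S)\le B_i$ for $i<k$ and $f_k(\tilde S)\le f_k(S^*)$, Theorem 2 applies. For (1), take $\gamma_1=1+\gamma$ and $\gamma_2=1+1/\gamma$. ■

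## 3 Applications

### 3.1 Network inhibition

**Theorem 4** *Given a Network Inhibition instance with rational data and a rational $\gamma>0$, we can find in polynomial time an attack that satisfies (2) and removes only whole edges.*

**Proof.** Scale the data so that the capacities, the costs, and $A=(1+\gamma)B$ are integers. Let $\mathcal F$ consist of the pairs $(K,R)$ where $K$ is the edge set of an $s$-$t$ cut and $R\subseteq K$. Put

$$r(K,R)=\sum_{e\in R}r_e,\qquad c(K,R)=\sum_{e\in K\setminus R}c_e,\qquad U=1+\sum_ec_e.$$

To minimize $r+\mu c$, take a minimum cut $K$ for the weights $\min(r_e,\mu c_e)$ and let $R=\{e\in K:r_e\le\mu c_e\}$.

Let $z$ be an optimal attack. By the max-flow min-cut theorem, it leaves some cut $K^*$ with capacity $C^*$. Condition (3) holds with $C=C^*$, because

$$\sum_{e\in K^*}\min(r_e,\mu c_e)\le\sum_{e\in K^*}\bigl(z_er_e+(1-z_e)\mu c_e\bigr)\le B+\mu C^*.$$

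Theorem 1 returns a pair $(K,R)$ with $C^*r+\gamma Bc\le(1+\gamma)BC^*$. Removing $R$ costs $r$ and leaves flow at most $c$, which proves (2). ■

In particular, the attack either meets the budget and leaves flow at most $(1+1/\gamma)C^*$, or costs at most $(1+\gamma)B$ and leaves flow less than $C^*$. The appendix shows that the number of minimum cuts can also be bounded independently of $\gamma$.

Suppose instead that an attack is charged against several budgets, each with its own edge costs. Then Theorem 2 gives (6) with every $\rho_i=1$. We use the same family $\mathcal F$, and the required distribution takes $K=K^*$ and puts each $e\in K^*$ into $R$ with probability $z_e$.

### 3.2 Cuts, paths, and suitcase packing

When weighted sums can be minimized over $\mathcal S$ itself, we take $\mathcal F=\mathcal S$ in Theorem 2 and concentrate the distribution on $S^*$. For nonnegative integer linear costs, this gives (6) with every $\rho_i=1$ for three more problems treated by decomposition in [BKM+97].

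- For **$s$-$t$ cuts**, each round is one minimum cut computation.
- For **$s$-$t$ paths**, each round is one shortest path computation.
- In **Suitcase Packing**, the criteria charge for items packed or left behind. Each round packs all copies of an item or none, whichever has the smaller combined charge.

## Appendix A: A number of cuts independent of $\gamma$

This refinement is not needed for Theorem 4. Let the capacities, the costs, and $B$ be integers. If $A=(1+\gamma)B\ge\sum_er_e$, then removing every edge satisfies (2). Otherwise, run the procedure without scaling $A$ to an integer. The proof of Theorem 1 used the integrality of $A$ only to bound a nonzero $hc$ from below, so we replace that step.

Index the rounds from $1$, and write $\mu_j,T_j,h_j$ for the values in round $j$. Let $c_j=c(T_j)$ and $\ell_j(x)=r(T_j)+xc_j$. Suppose that none of the rounds $j$, $j+1$, $j+2$ stops. Then

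$$\ell_j(\mu_j)\le\ell_{j+1}(\mu_j)\qquad\text{and}\qquad \ell_j(\mu_{j+1})=A>\ell_{j+1}(\mu_{j+1}).$$

The two lines therefore cross in $[\mu_j,\mu_{j+1})$, at a fraction with denominator at most $U$. For the same reason, $[\mu_{j+1},\mu_{j+2})$ contains such a fraction. These two fractions are distinct, so

$$\frac1{U^2}\le\mu_{j+2}-\mu_j=\frac{h_j}{c_j}+\frac{h_{j+1}}{c_{j+1}}\le2h_jc_j\le\frac{2AU}{4^{j-1}}.$$

Since $A<\sum_er_e$, the procedure computes $O\bigl(\log(2+\sum_er_e+\sum_ec_e)\bigr)$ minimum cuts for every $\gamma$. ■
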